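\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}

\title{\bf The Price of Stability of Large Balanced\\ Schelling Games with $k$ Types Tends to $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the Schelling games of Elkind, Gan, Igarashi, Suksompong and Voudouris, agents of $k$ types jump to empty nodes of a graph in order to raise the share of their own type among their neighbors. If the graph is connected, the types are equally large and all agents are strategic, the price of anarchy tends to $k$ as the population grows. We prove that the price of stability has the same limit for every fixed $k\ge 2$; this was known for $k=2$. The lower bound holds at every constant vacancy rate below one, and it is approached on graphs whose degrees do not grow with the population. On these graphs almost perfect segregation is feasible, but in every equilibrium almost all agents who have neighbors see nearly the same mix of types. We also show that deciding whether an equilibrium exists on a tree is W[1]-hard with respect to $k$, which answers a question of the same authors. Under the Exponential Time Hypothesis, the exponent of their $n^{O(k)}$ algorithm is optimal up to a constant factor. Finally, their existence theorem for graphs of maximum degree two fails for degree three, already on a tree.
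\end{abstract}

\section{Introduction}\label{sec:intro}
A map of Chicago or Belfast shows sharp borders between the areas in which different ethnic or religious groups live. \citet{S69,S71} explained how such borders can appear without anyone drawing them. In his model, agents of two kinds relocate whenever too few of their neighbors resemble them. Even a mild preference of this sort tends to produce a strongly segregated city.

\citet{CLM18} and \citet{E19} recast this process as a strategic game. In the version of Elkind et al., there are $n$ agents of $k$ types on the nodes of a graph. The utility of an agent is the fraction of her neighbors who have her type, and she may jump to any empty node, unless she is one of the \emph{stubborn} agents, who never move. Since everyone wants to be among her own type, high social welfare means strong segregation.

Elkind et al.\ showed that equilibria can fall far short of the optimal welfare. For equally large types, a connected graph and no stubborn agents, the price of anarchy is $k+o(1)$. Their bad equilibrium, however, is a failure of coordination: the same game has another equilibrium in which every agent has utility $1$. For the \emph{best} equilibrium, their lower bound without stubborn agents was only $34/33$. \citet{KKV23} later raised it to $2$ for two types. This leaves room for the hope that, however many types there are, a planner could propose a stable assignment that achieves a constant fraction of the optimum.

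\subsection{Our contribution}
We show that this hope fails, and that two other positive results of \citet{E19} cannot be improved either. None of our constructions uses stubborn agents.

Our main result (Section~\ref{sec:pos}) is that, for every fixed $k\ge2$, the price of stability of games with $k$ equally large types on connected graphs tends to $k$ as $n$ grows. In the worst case, then, the freedom to choose the equilibrium is asymptotically worthless. To the best of our knowledge, no lower bound growing with $k$ was known for these games.

The reason is a reversal of Schelling's phenomenon. We construct a graph on which the agents could be segregated almost perfectly, as all of them would like. Yet in every equilibrium, almost all agents who have neighbors see nearly the same mix of types, whatever their own type is. One graph has this property for all populations of at most $k$ types in which each type fills at least a prescribed small fraction of the nodes. In particular, the lower bound holds both when only $k$ nodes are empty and when $99\%$ of them are. The maximum degree is a constant, although a very large one, that depends on $k$, on the prescribed fraction and on the accuracy. The bound also persists if agents ignore gains below a sufficiently small constant.

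The other results have shorter proofs, and we present them first, after defining the model in Section~\ref{sec:model}. Elkind et al.\ proved that equilibria exist on graphs of maximum degree two, and need not exist on trees of maximum degree four. In Section~\ref{sec:existence} we give a ten-node tree of maximum degree three without an equilibrium. They also showed how to decide existence on trees in time $n^{O(k)}$, and asked whether the problem is fixed-parameter tractable in $k$. In Section~\ref{sec:complexity} we prove that it is W[1]-hard, and that time $f(k)\,n^{o(k)}$ is impossible under the Exponential Time Hypothesis (ETH). Section~\ref{sec:extensions} discusses types of different sizes, where our bound is not known to be tight, and other variants.

\subsection{Other related work}
The closest result to our main theorem is that of \citet{KKV23}, who study agents with some tolerance towards other types. Their bound for two types gives the limit $2$ in the present model, so this value is not new for $k=2$. \citet{KKV21} bound the price of stability for a different utility, in which an agent counts herself in the size of her neighborhood. The journal version of \citet{E19} also treats swaps \citep{A21}. \citet{Ech19} study the convergence of improving moves, and \citet{BSV21} study welfare without the requirement of stability.

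On the computational side, \citet{KBFN21} proved that equilibrium existence is NP-hard on general graphs even without stubborn agents. \citet{DEG22} used bin packing to prove W[1]-hardness in $k$, also on trees, for welfare problems such as finding an assignment that gives everyone utility $1$. We borrow from them the idea of letting types play the role of bins. The additional task in our reduction is to exclude \emph{every} equilibrium when no packing exists. The tight exponent is inherited from a recent theorem of \citet{BDW26}.

\section{The Model}\label{sec:model}
We use the model of \citet{E19}, restricted to strategic agents. Write $[r]=\{1,\dots,r\}$. A \emph{$k$-typed Schelling game} has $n$ agents, partitioned into types $T_1,\dots,T_k$ of sizes $n_1,\dots,n_k$, and a simple undirected graph $G=(V,E)$ with $|V|>n$, called the \emph{topology}. The game is \emph{balanced} if $n_i=n/k$ for all $i$. Two agents are \emph{friends} if they have the same type, and \emph{enemies} otherwise.

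An \emph{assignment} places the agents on distinct nodes. An agent who is adjacent to $f$ friends and $e$ enemies has utility $f/(f+e)$ if $f>0$, and utility $0$ otherwise. The \emph{social welfare} is the sum of all utilities. For $\delta\ge0$, an assignment is a \emph{$\delta$-equilibrium} if no agent can raise her utility by more than $\delta$ by jumping to an empty node. An \emph{equilibrium} is a $0$-equilibrium, so every equilibrium is a $\delta$-equilibrium.

For a game that has an equilibrium, the \emph{price of stability} (PoS) is the optimal social welfare divided by the largest social welfare of an equilibrium. The \emph{price of anarchy} (PoA) is defined in the same way with the smallest social welfare of an equilibrium. For a class of games, we take the supremum over its members that have an equilibrium.

\section{Existence of Equilibria}\label{sec:existence}
We start with two observations about leaves, both of which are implicit in the proof of Theorem~3.2 of \citet{E19}. We will use them again in the next section.

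\begin{lemma}\label{lem:leaves}
Consider an equilibrium with exactly one empty node $v$.
\begin{enumerate}
\item[(a)] If $v$ is a leaf and its neighbor $h$ is occupied by an agent of type $T_i$, then $n_i-1$ is the total size of some collection of components of $G-\{v,h\}$.
\item[(b)] If an agent occupies a leaf adjacent to $v$, then none of her friends is adjacent to $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), every agent of type $T_i$ other than the one at $h$ would get utility $1$ at $v$, so she is not adjacent to an enemy. The components of $G-\{v,h\}$ are fully occupied. Hence each of them contains either only agents of type $T_i$ or none. In (b), the agent has utility $0$, and a friend adjacent to $v$ would make the jump to $v$ profitable.
\end{proof}

\begin{theorem}\label{thm:cubic}
There is a $2$-typed game on a tree of maximum degree three that has no equilibrium.
\end{theorem}

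\begin{proof}
The root $\alpha$ has three children $\beta_1,\beta_2,\beta_3$, each of which has two leaves as children. There are four red and five blue agents, so exactly one node is empty. Suppose that an equilibrium exists.
\begin{description}
\item[A leaf is empty.] Deleting this leaf and its parent leaves components of sizes $1$ and $7$. Neither $3$ nor $4$ is a sum of these sizes, contrary to Lemma~\ref{lem:leaves}(a).
\item[Some $\beta_j$ is empty.] Two of its three neighbors hold agents of the same type, and at least one of these two is a leaf. This contradicts Lemma~\ref{lem:leaves}(b).
\item[Node $\alpha$ is empty.] Since $4$ is not divisible by $3$, the subtree of some $\beta_j$ contains both types. So the agent at one of its leaves is an enemy of the agent at $\beta_j$, and has utility $0$. As she does not jump to $\alpha$, the agents at $\beta_1,\beta_2,\beta_3$ are all her enemies. But then the agent at $\beta_j$ raises her utility from at most $1/2$ to $1$ by jumping to $\alpha$.
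\end{description}
Each case gives a contradiction.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}
An instance of \textsc{Bin Packing} consists of positive integers $a_1,\dots,a_r$, a capacity $A$ and a number of bins $k\ge2$. The question is whether the items can be partitioned into $k$ sets, each of sum at most $A$. With numbers written in unary, the problem is NP-hard \citep{GJ79}, and it is W[1]-hard with respect to $k$ \citep{JKMS13}. Under ETH it cannot be solved in time $2^{o(r)}A^{o(k)}$, where $k$ is treated as fixed, so that hidden factors may depend on $k$ \citep[Theorem~1.1]{BDW26}.

\begin{theorem}\label{thm:trees}
Deciding whether a $k$-typed game on a tree has an equilibrium is {\em NP}-complete when $k$ is part of the input, and {\em W[1]}-hard with respect to $k$. Under ETH, it cannot be done in time $f(k)\,n^{o(k)}$ for any function $f$. All three statements hold for balanced games with one empty node on trees of diameter five.
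\end{theorem}

\begin{proof}
Membership in NP is clear. Take an instance of \textsc{Bin Packing}. We may assume that $a_j\le A$ for all $j$ and that $\sum_j a_j\le kA$. After adding items of size $1$, we have $\sum_j a_j=kA$ and hence $r\le kA$. Set
\[
c=r+k+2,\qquad M=k(c+1)+1,\qquad t=MA+c+1.
\]
There are $k$ types with $t$ agents each. A \emph{star of size $y$} consists of a center and $y-1$ leaves. The topology has the following parts:
\begin{itemize}
\item a star of size $c$ with center $\alpha$;
\item for each $j\in[r]$, an \emph{item star} of size $Ma_j$ whose center is adjacent to $\alpha$;
\item a star of size $c+1$ whose center $\beta$ is adjacent to $\alpha$;
\item $k-2$ \emph{filler stars} of size $c$ whose centers are adjacent to $\beta$;
\item a node $z$, adjacent to $\beta$ and to $k-1$ leaves of its own. We do not count this part as a star.
\end{itemize}
This is a tree of diameter five. Exactly $M$ nodes lie outside the item stars, so $|V|=kMA+M=kt+1$.

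Suppose that a packing exists; every bin then has sum exactly $A$. Give type $T_i$ the item stars of bin $i$. Give $T_1$ also the star of $\beta$. Give each of the other types one of the $k-1$ stars of size $c$ and one leaf of $z$. Now $z$ is empty and has one neighbor of each type. A jump to $z$ yields $0$ for these neighbors and $1/k$ for everyone else. The leaves of the stars have utility $1$. Each center has at least as many leaves as other neighbors, so its utility is at least $1/2$. Thus the assignment is an equilibrium.

Conversely, consider an equilibrium, and let $v$ be its empty node.
\begin{description}
\item[Node $v$ is the center of a star.] Then $v$ has at least $c-1>k$ leaves, and two of them hold agents of the same type. This contradicts Lemma~\ref{lem:leaves}(b).

\item[Node $v$ is a leaf whose neighbor is $h\ne\alpha$.] Consider the components of $G-\{v,h\}$. If $h$ is the center of an item star, the component of $\alpha$ has at least $kt+1-MA>t$ nodes, and the others have fewer than $MA$ nodes in total. Otherwise, the component of $\alpha$ has at least $kMA>t$ nodes, and the others have fewer than $M$ nodes in total. In neither case do some of the sizes add up to $t-1=MA+c$. This contradicts Lemma~\ref{lem:leaves}(a).

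\item[Node $v$ is a leaf whose neighbor is $\alpha$.] The components of $G-\{v,\alpha\}$ are the item stars, $c-2$ single nodes, and the component of $\beta$, which has $M-c$ nodes. Modulo $M$, any sum of their sizes lies in $\{0,\dots,c-2\}$ or in $\{M-c,\dots,M-2\}$. But $t-1\equiv c \pmod M$ and $c<M-c$. Again this contradicts Lemma~\ref{lem:leaves}(a).
\end{description}
Therefore $v=z$. All but one of the $k$ neighbors of $z$ are leaves, so by Lemma~\ref{lem:leaves}(b) they hold agents of $k$ different types. Every agent on a leaf of a star could then get $1/k$ at $z$, so she must be a friend of the agent at her center. Hence each star is occupied by a single type. Let $A_i$ be the sum of the items whose stars are occupied by $T_i$. Then $t=MA_i+y_i$ with $0\le y_i\le M-1$. Since also $t=MA+(c+1)$ with $c+1<M$, we get $A_i=A$ for every $i$. This is a packing.

The reduction preserves $k$, takes polynomial time on unary input, and creates $n=O(k^3A^2)$ agents. This proves NP-hardness and W[1]-hardness. An algorithm with running time $f(k)\,n^{o(k)}$ would solve \textsc{Bin Packing} in time $f'(k)\,A^{o(k)}$ after reading the input, for some function $f'$, contradicting ETH.
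\end{proof}

\section{Price of Stability}\label{sec:pos}
\citet[Lemma~5.4]{E19} proved that every equilibrium of a balanced $k$-typed game on a connected topology has social welfare at least $n/k-1$. For $n>k$, such games therefore satisfy
\begin{equation}\label{eq:upper}
\text{PoS}\le\text{PoA}\le \frac{kn}{n-k}.
\end{equation}
The following theorem provides the matching lower bound.

\begin{theorem}\label{thm:main}
For every $k\ge2$ and $\eps\in(0,1)$ there are integers $q,\Delta$ and a number $\delta>0$ with the following property. For every sufficiently large even $m$, there is a connected topology with $|V|=kq^2m$ nodes and maximum degree at most $\Delta$ such that, in every game on it with at most $k$ types and at least $\eps|V|$ agents of each type,
\begin{itemize}
\item the optimal social welfare is at least $(1-\eps)n$;
\item an equilibrium exists if $n/k$ is an integer that divides every $n_i$, in particular if the game is balanced and has $k$ types;
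\item every $\delta$-equilibrium has social welfare at most $\max_i n_i+\eps n$. Moreover, for each $\delta$-equilibrium there is a probability vector $(x_i)$ such that all but $\eps n$ agents either have no neighbors, or have a share between $x_i-\eps$ and $x_i+\eps$ of each type $T_i$ among their neighbors.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:pos}
Fix $k\ge2$, an occupancy rate $\rho\in(0,1]$ and $\eta>0$. For every sufficiently large multiple $n$ of $k$, there is a balanced $k$-typed game with $n$ agents that has an equilibrium and has price of stability at least $k-\eta$. Its topology is connected, has $n/\rho+O(1)$ nodes and has maximum degree $O(1)$, where the constants depend on $k$, $\rho$ and $\eta$. Consequently, the price of stability of balanced $k$-typed games with $n$ agents on connected topologies tends to $k$.
\end{corollary}

\begin{proof}
Choose $\eps<\rho/k$ with $k(1-\eps)/(1+k\eps)\ge k-\eta$. Apply Theorem~\ref{thm:main} with the least even $m$ for which $kq^2m>n/\rho$. For large $n$ we have $n/k\ge\eps|V|$. So an equilibrium exists, and the PoS is at least $(1-\eps)n/(n/k+\eps n)\ge k-\eta$. The last statement follows from~\eqref{eq:upper}.
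\end{proof}

Here is the idea of the construction. The city consists of districts, each with a small \emph{core}. The other nodes of a district are adjacent only to its core, so giving whole districts to single types is nearly optimal. A core node, however, has most of its neighbors in the cores of the \emph{other} districts. If a type is overrepresented in one core, its members there get less than the type's share $x_i$ in all cores together. On the other hand, an empty node offers the types utilities $p_i$ that add up to $1$, just as the shares $x_i$ do. An equilibrium has to match these offers, which leaves no room for such a loss. So all cores have nearly the same composition, and the rest of the city sees that composition.

Vacancies create one difficulty. If a core is so thinly populated that a node of its district sees just one or two agents, this node can give utility $1$ even though the core is mixed. We therefore divide each district into many layers with widely separated degrees. However many agents a core holds, only one layer is substantially affected.

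\paragraph{Links.}
We use the standard sampling property of expander graphs; see \citet{HLW06}. By the theorem of \citet{F08} (see also \citealp{B20}), for every $d\ge3$ and every sufficiently large even $m$ there is a simple $d$-regular graph $H_d$ on $[m]$ whose adjacency eigenvalues, apart from one eigenvalue $d$, have absolute value at most $3\sqrt d$. We only use $d>9$, in which case $H_d$ is connected and not bipartite.

Let $X$ and $Y$ be disjoint copies of $[m]\times[k]$. A \emph{$d$-link} between them joins $(a,c)\in X$ to $(b,c')\in Y$ whenever $ab$ is an edge of $H_d$. Every node thus has $kd$ neighbors across the link.

\begin{lemma}\label{lem:link}
Let $X$ and $Y$ be joined by a $d$-link, and let $h:Y\to\mathbb R$ have average $\bar h$. For $u\in X$, let $h[u]$ be the average of $h$ over the neighbors of $u$ in $Y$. Then
\[
\avg_{u\in X}\,\bigl(h[u]-\bar h\bigr)^2\le\frac9d\,\avg_{y\in Y}\,h(y)^2 .
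\]
\end{lemma}

\begin{proof}
Let $\phi(b)$ be the average of $h$ on $\{b\}\times[k]$, and let $P$ be the adjacency matrix of $H_d$ divided by $d$. For $u=(a,c)$ we have $h[u]-\bar h=(P(\phi-\bar h))(a)$. The vector $\phi-\bar h$ is orthogonal to the constant vector, so $\|P(\phi-\bar h)\|^2\le\frac9d\|\phi-\bar h\|^2\le\frac9d\|\phi\|^2$. Finally, by convexity, the average of $\phi^2$ is at most the average of $h^2$.
\end{proof}

\paragraph{The topology.}
Define, in this order,
\begin{gather*}
q=\lceil 4k/\eps^2\rceil,\qquad K=180k^2q^4,\qquad B=K^q,\qquad \gamma=\frac1{4qB},\\
\delta=\frac{\gamma}{2kq},\qquad \zeta=\frac{\gamma\delta}{2q},\qquad D=\frac{36q^2}{\zeta^4},\qquad \Delta=k(B+qD).
\end{gather*}
These numbers depend only on $k$ and $\eps$, and $D$ is an integer. Since $q\zeta\le\delta=1/(8kq^2B)$ and $D\ge\zeta^{-2}$, we have
\begin{equation}\label{eq:param}
q\zeta\le\frac1{1+kB}\qquad\text{and}\qquad \frac BD\le\zeta .
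\end{equation}
Let $m$ be even and so large that $H_d$ exists for all $d\in\{K,K^2,\dots,K^{q-1},D\}$ and that $s:=km$ is at least $2\Delta/\zeta$.

There are $q$ \emph{districts}. District $j$ consists of a \emph{core} $C_j$ and $q-1$ \emph{outer layers} $L_{j,1},\dots,L_{j,q-1}$. Each of these sets is a copy of $[m]\times[k]$, so $|V|=q^2s$. The edges are as follows:
\begin{itemize}
\item $C_j$ and $L_{j,\ell}$ are joined by a $K^\ell$-link, for all $j\in[q]$ and $\ell\in[q-1]$;
\item $C_j$ and $C_{j'}$ are joined by a $D$-link, for all $j\ne j'$.
\end{itemize}
A core node has at most $kB$ neighbors in outer layers, and all degrees are at most $\Delta$. Each link is a connected graph, because $H_d$ is connected and not bipartite. Hence the topology is connected.

For the rest of the section, fix a game as in Theorem~\ref{thm:main}. The assumption $n_i\ge\eps|V|$ and the choice of $q$ give
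\begin{equation}\label{eq:sizes}
n_i\ge2s\ \text{ for all } i,\qquad\text{and}\qquad \frac{|V|}{q}\le\frac{\eps n}{4k}.
\end{equation}
The first two statements of the theorem are the next two lemmas.

\begin{lemma}\label{lem:opt}
The optimal social welfare is at least $(1-\eps)n$.
\end{lemma}

\begin{proof}
List the nodes district by district, starting each district with its core. List the agents type by type, and place them in this order on the first $n$ nodes. At most $k-1$ districts contain more than one type. In every other district, an agent in an outer layer has utility $1$, because her core is filled with her friends. The cores and the mixed districts together have at most $k|V|/q$ nodes, which is at most $\eps n$ by~\eqref{eq:sizes}.
\end{proof}

\begin{lemma}\label{lem:exists}
If $t=n/k$ is an integer that divides every $n_i$, then an equilibrium exists.
\end{lemma}

\begin{proof}
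Call each set $\{a\}\times[k]$ in a core or an outer layer a \emph{block}. There are no edges inside a block, and two blocks are either completely joined or not joined at all. Choose $t\ge2$ blocks whose union is connected. The integers $k_i=n_i/t$ add up to $k$, so we can fill each chosen block with $k_i$ agents of type $T_i$ for every $i$. Every agent of type $T_i$ then has utility $k_i/k$.

Consider an empty node that is adjacent to $r$ chosen blocks. If $r=0$, it offers utility $0$. Otherwise, it offers an agent of type $T_i$ either $k_i/k$ or, if she is adjacent to it, $(rk_i-1)/(rk-1)\le k_i/k$. So no jump is profitable.
\end{proof}

For the third statement, fix a $\delta$-equilibrium. Let $w_{ij}s$ be the number of agents of type $T_i$ in $C_j$, and put
\[
w_j=\sum_i w_{ij},\qquad W_i=\sum_j w_{ij},\qquad W=\sum_j w_j,\qquad x_i=\frac{W_i}{W}.
\]
If $W=0$, let $(x_i)$ be any probability vector. Note that $w_j\le1$ and $W\le q$. The \emph{excess} of type $T_i$ in $C_j$ is
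\[
g_{ij}=w_{ij}-x_iw_j .
\]
For every $i$ we have $\sum_j g_{ij}=0$. The main step is to show that all excesses are small.

\begin{lemma}\label{lem:cores}
We have $g_{ij}\le\gamma$ for all $i$ and $j$.
\end{lemma}

\begin{proof}
Let $g_i=\max_j g_{ij}\ge0$, and let $Y_j=W-w_j$. Suppose that $g_{i^*j^*}>\gamma$ for some $i^*$ and $j^*$. Then
\begin{equation}\label{eq:Y}
\gamma<Y_j\le q\qquad\text{for all } j.
\end{equation}
Indeed, $Y_j\ge w_{j^*}\ge g_{i^*j^*}$ for $j\ne j^*$, while $Y_{j^*}\ge\sum_{j\ne j^*}(-g_{i^*j})=g_{i^*j^*}$.

Since the topology is connected, some empty node $z$ has an occupied neighbor. Let $p_i$ be the share of type $T_i$ among the agents adjacent to $z$, so that $\sum_i p_i=1$. (Elkind et al.\ use such a node to prove~\eqref{eq:upper}.) Call an agent \emph{remote} if she is not adjacent to $z$. All but at most $\Delta$ agents are remote. A remote agent of type $T_i$ would get $p_i$ at $z$, so her utility is at least $\theta_i:=p_i-\delta$. We claim that
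\begin{equation}\label{eq:claim}
\theta_i\le x_i-\frac{g_i}{q}+\delta\qquad\text{for every } i.
\end{equation}
Summing~\eqref{eq:claim} over the at most $k$ types gives $\sum_i g_i\le2kq\delta=\gamma$, which contradicts $g_{i^*}>\gamma$. So it suffices to prove the claim.

If $\theta_i\le0$, then~\eqref{eq:claim} holds because $x_i\ge W_i/q\ge g_i/q$. Assume from now on that $\theta_i>0$.

\emph{Choosing a core.} Every remote agent of type $T_i$ in an outer layer has positive utility, so she is adjacent to a friend in a core. Therefore
\[
2s\le n_i\le\Delta+(1+kB)\,W_is .
\]
As $\Delta\le s$, this and~\eqref{eq:param} give $W_i\ge q\zeta$. It follows that there is a district $j$ with
\begin{equation}\label{eq:choice}
w_{ij}\ge\zeta\qquad\text{and}\qquad g_{ij}\ge g_i-q\zeta .
\end{equation}
If $g_i\ge\zeta$, take $j$ with $g_{ij}=g_i$ and use $w_{ij}\ge g_{ij}$. If $g_i<\zeta$, take any $j$ with $w_{ij}\ge\zeta$. The excesses of $T_i$ add up to zero, so in this case $g_{ij}\ge-(q-1)g_i\ge g_i-q\zeta$.

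\emph{Choosing an agent.} Define $h:V\to[-1,1]$ to be $1-\theta_i$ on nodes occupied by type $T_i$, to be $-\theta_i$ on other occupied nodes, and to be $0$ on empty nodes. Its average on $C_{j'}$ is $\bar h_{j'}=w_{ij'}-\theta_iw_{j'}$. For $u\in C_j$ and $j'\ne j$, let $h_{j'}[u]$ be the average of $h$ over the $kD$ neighbors of $u$ in $C_{j'}$, and put
\[
R(u)=\sum_{j'\ne j}\bigl|h_{j'}[u]-\bar h_{j'}\bigr| .
\]
By Lemma~\ref{lem:link} and the Cauchy--Schwarz inequality, the average of $R$ on $C_j$ is at most $3q/\sqrt D=\zeta^2/2$. By~\eqref{eq:choice}, $C_j$ contains at least $\zeta s-\Delta\ge\zeta s/2$ remote agents of type $T_i$. One of them therefore occupies a node $u$ with $R(u)\le\zeta$.

\emph{Using her utility.} Suppose that this agent is adjacent to $f$ friends and $e$ enemies. The sum of $h$ over all neighbors of $u$ is $f-\theta_i(f+e)$, which is nonnegative because her utility is at least $\theta_i$. The neighbors in outer layers contribute at most $kB$ to this sum. Dividing by $kD$ and using~\eqref{eq:param}, we obtain
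\[
0\le\frac BD+\sum_{j'\ne j}h_{j'}[u]\le2\zeta+\sum_{j'\ne j}\bar h_{j'}=2\zeta+(W_i-w_{ij})-\theta_iY_j .
\]
Now $W_i-w_{ij}=x_iY_j-g_{ij}$. Together with~\eqref{eq:choice}, this gives
\[
(\theta_i-x_i)Y_j\le2\zeta-g_{ij}\le2q\zeta-g_i .
\]
By~\eqref{eq:Y}, we conclude that $\theta_i-x_i\le2q\zeta/\gamma-g_i/q=\delta-g_i/q$, which is~\eqref{eq:claim}.
\end{proof}

It remains to pass from the cores to the outer layers. Call a node \emph{typical} if it has no occupied neighbor, or if for every $i$ the share of type $T_i$ among its occupied neighbors is at most $x_i+1/q$.

\begin{lemma}\label{lem:outer}
All but at most $3|V|/q$ nodes are typical.
\end{lemma}

\begin{proof}
Fix a district $j$ and write $w=w_j$. Consider an outer layer $L_{j,\ell}$, and let $d=K^\ell$. Call the layer \emph{sparse} if $dw\le1/(kq)$, and \emph{dense} if $dw\ge180kq^3$. The ratio of these two thresholds is $K$, so at most one outer layer of the district is neither sparse nor dense. We show that every sparse or dense layer has at most $s/q$ nodes that are not typical.
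\begin{description}
\item[The layer is sparse.] Each of the $ws$ agents in $C_j$ has $kd$ neighbors in the layer. So at most $kdws\le s/q$ of its nodes have an occupied neighbor.

\item[The layer is dense.] Then $w\ge1/d\ge1/B$, so $\gamma\le w/(4q)$. On $C_j$, let $h_0$ be the indicator function of the occupied nodes, and let $h_i$ be the indicator function of type $T_i$ minus $x_ih_0$. The average of $h_0$ is $w$. By Lemma~\ref{lem:cores}, the average of $h_i$ is $g_{ij}\le w/(4q)$. The square of each of these functions has average at most $w$.

By Lemma~\ref{lem:link} and Chebyshev's inequality, the fraction of nodes $u$ of the layer with $h_0[u]<w/2$ is at most $36/(dw)$. Likewise, for each $i$, the fraction with $h_i[u]>w/(2q)$ is at most $144q^2/(dw)$. These fractions add up to at most $180kq^2/(dw)\le1/q$. At every other node $u$ of the layer, the share of type $T_i$ among the occupied neighbors is
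\[
x_i+\frac{h_i[u]}{h_0[u]}\le x_i+\frac1q
\]
for every $i$, so $u$ is typical.
\end{description}
Counting the core and the possible remaining layer in full, the district has at most $2s+q\cdot s/q=3s$ nodes that are not typical. Over all districts this makes $3qs=3|V|/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:opt} and~\ref{lem:exists}, only the third statement remains. By Lemma~\ref{lem:outer} and~\eqref{eq:sizes}, all but at most $3\eps n/(4k)\le\eps n/2$ agents occupy typical nodes. An agent of type $T_i$ at a typical node has utility at most $x_i+1/q$. The social welfare is therefore at most
\[
\sum_i n_i\Bigl(x_i+\frac1q\Bigr)+\frac{\eps n}2\le\max_i n_i+\eps n .
\]
Finally, consider a typical node with an occupied neighbor. The shares of the types around it add up to $1$, as do the $x_i$. Hence the share of $T_i$ lies between $x_i-(k-1)/q$ and $x_i+1/q$, and $k/q\le\eps$.
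\end{proof}

\section{Variants and Extensions}\label{sec:extensions}
We record what the construction gives outside the balanced case, and how it bears on other settings considered by \citet{E19}.

\subsection{Types of different sizes}
\begin{corollary}\label{cor:shares}
Let $\sigma_1,\dots,\sigma_r$, $r\ge2$, be positive rational numbers with sum $1$, and let $\eta>0$. There are arbitrarily large games with $n_i=\sigma_in$, on connected topologies of bounded degree, that have an equilibrium and have price of stability at least $1/\max_i\sigma_i-\eta$.
\end{corollary}

\begin{proof}
Let $k$ be a common denominator of the $\sigma_i$; then $k\ge r$. Apply Theorem~\ref{thm:main} with $\eps<\min_i\sigma_i$ and $n=|V|-k$. For large $m$, every $n_i=(\sigma_ik)(n/k)$ is at least $\eps|V|$, and it is divisible by the integer $n/k$. So an equilibrium exists and the PoS is at least $(1-\eps)/(\max_i\sigma_i+\eps)$. Now take $\eps$ small enough.
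\end{proof}

The calculation in Lemma~5.3 of \citet{E19} shows that every equilibrium on a connected topology has social welfare at least $\min_i n_i-1$. This gives an upper bound of $1/\min_i\sigma_i+o(1)$, which meets Corollary~\ref{cor:shares} only when the shares are equal.

\subsection{Stubborn agents, social networks and linear utilities}
Elkind et al.\ extend their bound of $k+o(1)$ on the price of anarchy to games in which the types have equal numbers of strategic agents and equal numbers of stubborn agents. Our balanced games belong to this class, so its price of stability also tends to $k$ as the number of strategic agents grows. All our games are also social Schelling games, in which friendships are given by an arbitrary network, so the lower bounds carry over to that model.

In contrast, they show that the price of stability is $1$ if no agent is stubborn and the utility is $\alpha f-\beta e$ with $\alpha,\beta\ge0$. For $\alpha=1$ and $\beta=0$, agents simply count their friends. By Corollary~\ref{cor:pos}, dividing this count by the number of neighbors raises the price of stability of large balanced games from $1$ to $k$.

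\section{Conclusions}
For large balanced games on connected graphs, the best equilibrium has no better worst-case guarantee than the worst one, at any constant vacancy rate. In addition, the known existence theorem does not extend to maximum degree three, and under ETH the algorithm for trees needs an exponent linear in $k$.

Two questions about the price of stability remain. The first is to close the gap between $1/\max_i\sigma_i$ and $1/\min_i\sigma_i$ for unequal shares. The second concerns the topology. Our construction relies on expanders and on very large differences between degrees, and it says nothing about trees or planar graphs. Is the price of stability of balanced games on such graphs bounded independently of $k$?

\end{document}
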